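\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath}

\newcommand{\Type}{\mathsf{Type}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\TTp}{\mathsf{T}^{+}}
\newcommand{\FE}{\mathsf{FE}}
\newcommand{\sig}{\mathit{sig}}
\newcommand{\ih}{\mathit{ih}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\fold}{\mathsf{fold}}
\newcommand{\con}{\mathsf{con}}
\newcommand{\ext}{\mathsf{ext}}
\newcommand{\refl}{\mathsf{refl}}
\newcommand{\tpt}{\mathsf{tpt}}
\newcommand{\leaf}{\mathsf{leaf}}
\newcommand{\node}{\mathsf{node}}
\newcommand{\child}{\mathsf{child}}
\newcommand{\Sg}{\mathsf{S}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\tame}{\mathrm{tame}}
\newcommand{\defeq}{=_{\text{def}}}

\begin{document}

\title{Proof Repair and Function Extensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Proof repair moves programs and proofs from an old datatype to a new one along a \emph{configuration}, which equips both types with constructors and eliminators for one signature.
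Plante et al.\ recently showed that configurations are algebra isomorphisms, using function extensionality where earlier work used univalence.
We show that this remaining axiom cannot be weakened.
In intensional Martin-L\"of type theory with $\eta$ rules, each of six guarantees of repair, required of an inhabited datatype with labels of every type, is equivalent to function extensionality for the types over which that datatype branches.
The theorem that inductive algebras are homotopy-initial is likewise equivalent to function extensionality.
We then show that a better choice of configuration, or of target type, does not help.
Suppose a closed, inhabited datatype has a closed constructor instance that branches over a normal type other than a definitional singleton.
Then it is not provably equivalent to \emph{any} closed type defined without it, even assuming uniqueness of identity proofs and excluded middle.
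In particular, the Brouwer ordinals cannot be proved equivalent to a renamed copy of themselves.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A proof repair tool takes an old and a new version of a datatype and rewrites a library so that the old version can be deleted.
The tool PUMPKIN Pi does this in Rocq without adding axioms~\cite{ringer}.
Its input is a configuration, and its correctness criteria ask that the configuration induce an equivalence between the two versions.
Plante, Paul, Viola, Kavvos, and Ringer~\cite{plante} proved that every configuration meets these criteria, by identifying configurations with isomorphisms of initial algebras.
Their proof removes the need for univalence, but it assumes function extensionality.
So the tool uses no axiom, while its theory uses one.

This paper asks whether that gap can be closed.
It is a familiar fact that the obvious proofs get stuck when a constructor takes a function as a recursive argument.
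That fact does not rule out another proof, a weaker axiom, a cleverer equivalence, or a better target type.

Our theme is that \textbf{the price of repair is extensionality at the branching types}.
Datatypes with only ordinary recursive arguments pay nothing.
For datatypes such as the Brouwer ordinals, the goal of repair is itself out of reach without a further axiom: any type provably equivalent to the old one still depends on it.
These statements concern what can be proved about a repair.
A tool may still output well-typed terms when no equivalence can be certified.

\subsubsection*{Contributions}
We prove the following about the type theory $\TT$ described below.
\begin{itemize}
\item We determine the exact strength of six guarantees of repair (Section~\ref{sec:reversal}).
For an inhabited signature, each guarantee holds for all labelled versions of the signature if and only if function extensionality holds at its branching types.
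This yields a converse to the homotopy-initiality theorem of Awodey, Gambino, and Sojakova~\cite{ags}.
\item We show that a closed, inhabited datatype with a nontrivial branching type, in the sense of Definition~\ref{def:higher}, is not provably equivalent to any closed type that does not depend on it (Section~\ref{sec:model}).
For closed signatures with constant, normal branching types and closed instances of every constructor, this gives an exact syntactic dichotomy.
\item We give closed counterexamples to the axiom-free versions of both directions of the correspondence between configurations and equivalences (Section~\ref{sec:targets}).
\item We show that the M-type rules underlying coinductive repair force extensionality for all functions into the carrier, whatever the branching (Section~\ref{sec:coind}).
\end{itemize}

\subsection*{Motivation}

The smallest change a proof engineer can make to a datatype is to rename it.
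\begin{verbatim}
data Ord : Type where             data Ord' : Type where
  zero : Ord                        zero' : Ord'
  succ : Ord -> Ord                 succ' : Ord' -> Ord'
  lim  : (Nat -> Ord) -> Ord        lim'  : (Nat -> Ord') -> Ord'
\end{verbatim}
The two declarations form a configuration, with folds $\varphi$ and $\psi$ between them.
Proving $\psi\,(\varphi\,x) = x$ fails at $\mathtt{lim}\,r$, where induction shows only that $\psi \circ \varphi \circ r$ and $r$ agree pointwise.

One might hope to avoid the folds.
We could look for canonical representatives, as Hugunin does for encodings by W-types~\cite{hugunin}, or assume excluded middle and try a Cantor--Bernstein argument.
Theorem~\ref{thm:notarget} shows that all such attempts fail.
There is a model in which a function $\mathtt{Nat} \to \mathtt{Ord}$ has a spare argument that no pointwise reasoning constrains.
It can store anything there, including data that no constructor generates.
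The amount of such data can be chosen separately for each declaration, so \texttt{Ord} and \texttt{Ord'} can have different cardinalities.

\subsection*{Type Theory, Notation, and Conventions}

Our base theory $\TT$ is intensional Martin-L\"of type theory with cumulative universes $\Type_0 : \Type_1 : \cdots$.
It has dependent products, dependent sums, and a unit type $\mathbf 1$, all with definitional $\eta$ rules, and it has identity types with based path induction.
It also allows datatypes to be declared from the signatures of Definition~\ref{def:sig}.
Declarations may have parameters and eliminate into every universe.
They are generative, as in Agda and Rocq: two declarations with the same text introduce two types.
The empty type $\mathbf 0$, \texttt{Bool}, \texttt{Nat}, binary sums, and W-types are declared in this way.

The theory $\TT$ has no axioms.
The theory $\TTp$ adds, at every level, uniqueness of identity proofs and excluded middle in the strong form $(X : \Type) \to X + (X \to \mathbf 0)$.

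We write $=$ for the identity type, $\equiv$ for definitional equality, $\sim$ for pointwise equality, and $\tpt$ for transport.
An equivalence is a bi-invertible map; its fibers are contractible, and this needs no axiom.
A map $h$ is \emph{injective} when $h\,x = h\,y$ implies $x = y$.
For $x : X$ we write $\Sg\,x \defeq (y : X) \times (x = y)$ for the contractible singleton type, with center $c_x \defeq (x, \refl)$.
Outside Section~\ref{sec:model}, statements are schematic in universe levels.
Our proofs have not been mechanized.

\section{Configurations without Axioms}
\label{sec:config}

We first recall configurations from Plante et al.~\cite[Section 2]{plante} and list what they are meant to guarantee.
We then record how much extensionality the proofs of these guarantees use.

\begin{definition}[Signature]\label{def:sig}
A \emph{signature} $\sig$ is a finite list of constructor names $o$, each with a type $A_o$ of \emph{shapes} and finitely many families $B_{o,k} : A_o \to \Type$.
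We call the types $B_{o,k}\,a$ the \emph{branching types}.
A \emph{constructor algebra} on $X$ consists of maps
\[ \alpha_o : (a : A_o) \to (B_{o,1}\,a \to X) \times \cdots \times (B_{o,n_o}\,a \to X) \to X . \]
We write $r$ for the tuple of recursive arguments, and read $h \circ r$, $r\,b$, and $r \sim r'$ componentwise.
A \emph{W-type signature} has one constructor and one family.
\end{definition}

An ordinary recursive argument branches over $\mathbf 1$.
A finite constructor telescope takes this form once its non-recursive entries are collected into a sum.
Our signatures are instances of those of Plante et al., so our lower bounds apply to theirs.

\begin{definition}[Configuration]\label{def:config}
An \emph{inductive algebra} on $C$ is a constructor algebra $\alpha$ with an eliminator $\ind$ and a $\beta$ law.
Given a motive $P : C \to \Type$ and cases
\[ m_o : (a : A_o)\,(r)\,(\ih : (b) \to P\,(r\,b)) \to P\,(\alpha_o\,a\,r), \]
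the eliminator returns $\ind\,P\,m : (x : C) \to P\,x$.
The $\beta$ law is a family of paths
\[ \ind\,P\,m\,(\alpha_o\,a\,r) = m_o\,a\,r\,(\ind\,P\,m \circ r). \]
The algebra is \emph{strict} when these paths are $\refl$.
Declaring $\sig$ introduces a type $\mu\,\sig$ with a strict inductive algebra, the \emph{native} one, whose constructors we call $\con$.

For a constructor algebra $\gamma$ on $Z$, the map $\fold\,\gamma : C \to Z$ is the eliminator at the constant motive $Z$ with cases $\lambda a\,r\,\ih.\,\gamma_o\,a\,\ih$.
A \emph{configuration} is a pair of inductive algebras for $\sig$, on carriers $C$ and $D$.
Its \emph{repair map} is $\varphi \defeq \fold_C\,\alpha^D$.
\end{definition}

The $\beta$ law of $C$ supplies paths
\[ \mathsf{ok} : \varphi\,(\alpha^C_o\,a\,r) = \alpha^D_o\,a\,(\varphi \circ r). \]
We say that a map with such paths \emph{respects constructors}.

We will also need to take constructors apart.
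Fix $o$ and $k$, a shape $a : A_o$, and an element $x_0$ of the carrier $C$ of an inductive algebra.
The eliminator defines
\begin{equation}\label{eq:child}
\child : C \to (a' : A_o) \times (B_{o,k}\,a' \to C), \qquad \child\,(\alpha_o\,a'\,r) = (a', r_k),
\end{equation}
where the other constructors are sent to $(a, \lambda\_.\,x_0)$.

\begin{definition}[Guarantees of Repair]\label{def:guarantees}
We consider six statements about a signature.
The first five quantify over all its configurations.
\begin{enumerate}
\item \emph{Equivalence.} The repair map $\varphi$ is an equivalence.
\item \emph{Injectivity.} The repair map $\varphi$ is injective.
\item \emph{Uniqueness.} Any two maps $C \to D$ that respect constructors are pointwise equal.
\item \emph{Instantiation.} For every constructor algebra $\gamma$, we have $\fold_C\,\gamma \sim \fold_D\,\gamma \circ \varphi$.
\item $\mathsf{elim\_ok}$. For every motive $P$ and cases $m$ on $D$,
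\[ \ind_C\,(P \circ \varphi)\,(\varphi^* m) \sim \ind_D\,P\,m \circ \varphi, \]
where $(\varphi^* m)_o\,a\,r\,\ih \defeq \tpt\,P\,\mathsf{ok}^{-1}\,(m_o\,a\,(\varphi \circ r)\,\ih)$.
\item \emph{Transport.} Given an inductive algebra on $C$ and an equivalence $p : D \to C$ with inverse $p'$, the constructors $\alpha^D_o\,a\,r \defeq p'\,(\alpha^C_o\,a\,(p \circ r))$ extend to an inductive algebra on $D$.
\end{enumerate}
\end{definition}

Plante et al.\ obtain all six from function extensionality~\cite[Propositions 2.3, 2.4, 3.15 and Theorem 3.11]{plante}.
We have stated every conclusion pointwise, so that none of them asks outright for an equality of functions.

For a type $I$, let $\FE(I)$ say that pointwise equal dependent functions with domain $I$ are equal.
By a theorem of Voevodsky~\cite[Theorem 4.9.5]{hott}, $\FE(I)$ for all $I$ is equivalent to the axiom of Plante et al., that $\mathsf{happly}$ is an equivalence.
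The next lemma is the standard argument of \cite[Theorem 4.9.4]{hott}, carried out at a single domain.

\begin{lemma}[Non-dependent Functions Suffice]\label{lem:nondep}
If $f \sim g$ implies $f = g$ for all $Y$ and all $f, g : I \to Y$, then $\FE(I)$.
\end{lemma}
\begin{proof}
Let $H : f \sim g$ relate dependent functions, and put $K\,i \defeq \Sg\,(f\,i)$.
The projection $\pi : (i : I) \times K\,i \to I$ is an equivalence.
By hypothesis, postcomposition with $\pi$ is an equivalence on functions out of $I$, so its fiber over $\mathsf{id}_I$ is contractible.
The map $s \mapsto (\lambda i.\,(i, s\,i), \refl)$ from $(i : I) \to K\,i$ into this fiber has the retraction
\[ (h, q) \mapsto \lambda i.\,\tpt\,K\,(\mathsf{happly}\,q\,i)\,(\mathsf{snd}\,(h\,i)). \]
Hence $(i : I) \to K\,i$ is contractible.
So $\lambda i.\,(f\,i, \refl) = \lambda i.\,(g\,i, H\,i)$, and projecting gives $f = g$.
\end{proof}

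\begin{proposition}[Branching Extensionality Suffices]\label{prop:upper}
If $\FE(B_{o,k}\,a)$ holds for all $o$, $k$, and $a$, then all six guarantees hold for $\sig$.
\end{proposition}
\begin{proof}
Let $h, h'$ respect constructors, from an inductive algebra into any constructor algebra $\gamma$.
We prove $h \sim h'$ by induction.
At $\alpha_o\,a\,r$ the inductive hypothesis gives $h \circ r \sim h' \circ r$, hence $h \circ r = h' \circ r$, and we apply $\gamma_o\,a$.
Identities, folds, and their composites respect constructors, so this gives (1)--(4).

For (5), put $s \defeq \ind_D\,P\,m$ and $s' \defeq \ind_C\,(P \circ \varphi)\,(\varphi^* m)$.
We prove $s' \sim s \circ \varphi$ by induction:
\begin{align*}
s'\,(\alpha^C_o\,a\,r)
&= \tpt\,P\,\mathsf{ok}^{-1}\,(m_o\,a\,(\varphi \circ r)\,(s' \circ r)) && (\beta)\\
&= \tpt\,P\,\mathsf{ok}^{-1}\,(m_o\,a\,(\varphi \circ r)\,(s \circ \varphi \circ r)) && \text{(hypothesis and $\FE$)}\\
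&= \tpt\,P\,\mathsf{ok}^{-1}\,(s\,(\alpha^D_o\,a\,(\varphi \circ r))) && (\beta)\\
&= s\,(\varphi\,(\alpha^C_o\,a\,r)) && \text{(action of $s$ on $\mathsf{ok}^{-1}$)}.
\end{align*}

For (6), take a motive $Q$ and cases $m$ on $D$.
Define a motive on $C$ by $Q'\,x \defeq (d : D) \times (p\,d = x) \times Q\,d$.
Inductive hypotheses for $Q'$ at $r$ consist of tuples $d$ and $q$ with $p \circ d \sim r$.
Let $m'$ send them to $(\alpha^D_o\,a\,d,\ \omega,\ m_o\,a\,d\,q)$, where $\omega$ composes $p\,(\alpha^D_o\,a\,d) = \alpha^C_o\,a\,(p \circ d)$ with the path that $\FE$ provides.
Put $s \defeq \ind_C\,Q'\,m'$.
The fiber of $p$ over $p\,d$ is contractible, so transport in it gives $t\,d : Q\,d$ with
\[ s\,(p\,d) = (d, \refl, t\,d). \]
We take $t$ as the value of the new eliminator.

Whenever $s\,x = (d, \omega, q)$, we have $q = t\,d$.
Indeed, by induction on $\omega$ we may assume $(d, \refl, q) = (d, \refl, t\,d)$.
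This path lies over a loop in a contractible fiber, and that loop equals $\refl$.
Now let $r$ be a tuple of recursive arguments in $D$.
By $\FE$ we have $s \circ p \circ r = \lambda b.\,(r\,b, \refl, t\,(r\,b))$, so the $\beta$ law of $C$ gives
\[ s\,(\alpha^C_o\,a\,(p \circ r)) = (\alpha^D_o\,a\,r,\ \omega,\ m_o\,a\,r\,(t \circ r)) \]
for some $\omega$.
Therefore $t\,(\alpha^D_o\,a\,r) = m_o\,a\,r\,(t \circ r)$.
\end{proof}

\section{Extensionality from Repair}
\label{sec:reversal}

We now reverse Proposition~\ref{prop:upper}, working inside $\TT$.
Given pointwise equal functions $f$ and $g$, we build two trees that can be equal only if $f = g$.
We also build an inductive algebra all of whose folds identify the two trees definitionally.

For a type $L$, the \emph{labelled signature} $\sig^L$ has shapes $L \times A_o$ and branching types $B_{o,k}\,a$ at $(\ell, a)$.
It stores a label at every node, as a polymorphic tree type does.

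\subsection{Warming Up to Padding}

We pad each label with two contractible slots:
\[ E \defeq (\ell : L) \times \Sg\,\ell \times \Sg\,\ell, \qquad \iota\,\ell \defeq (\ell, c_\ell, c_\ell). \]
For $R : \Sg\,\ell \to \Type$ and $z : R\,c_\ell$, path induction gives $\mathsf J\,R\,z : (s : \Sg\,\ell) \to R\,s$ with $\mathsf J\,R\,z\,c_\ell \equiv z$.
For $Q : E \to \Type$ and $d : (\ell : L) \to Q\,(\iota\,\ell)$, define
\[ \ext\,Q\,d\,(\ell, s, s') \defeq \mathsf J\,\big(\lambda s.\,Q\,(\ell, s, s')\big)\,\Big(\mathsf J\,\big(\lambda s'.\,Q\,(\ell, c_\ell, s')\big)\,(d\,\ell)\,s'\Big)\,s . \]

\begin{lemma}[Two Slots]\label{lem:slots}\leavevmode
\begin{enumerate}
\item $\ext\,Q\,d\,(\iota\,\ell) \equiv d\,\ell$.
\item $\ext\,Q\,(n \circ \iota) \sim n$ for every $n : (e : E) \to Q\,e$.
\item If $Q \equiv \lambda\_.\,Z$, then $\ext\,Q\,d\,(\ell, s, c_\ell) \equiv \ext\,Q\,d\,(\ell, c_\ell, s)$.
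\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) is computation, and part (2) follows from it by two path inductions.
In part (3), the inner $\mathsf J$ reduces on the left and the outer $\mathsf J$ reduces on the right.
Both sides become $\mathsf J\,(\lambda\_.\,Z)\,(d\,\ell)\,s$.
\end{proof}

Part (3) is the reason for using two slots.
An elimination that is stuck on an unknown path does not remember which slot the path came from.

\begin{lemma}[Padded and Twisted Algebras]\label{lem:padded}
The type $C \defeq \mu\,\sig^E$ carries
\begin{enumerate}
\item a strict inductive algebra for $\sig^L$, the \emph{padded} algebra, and
\item an inductive algebra for $\sig^E$ with the native constructors, the \emph{twisted} algebra.
\end{enumerate}
For every fold $F : C \to Z$ of either algebra there is a constructor algebra $\gamma$ for $\sig^L$ with
\begin{equation}\label{eq:fold}
F\,(\con_o\,(e, a)\,r) \equiv \ext\,(\lambda\_.\,Z)\,\big(\lambda \ell.\,\gamma_o\,(\ell, a)\,(F \circ r)\big)\,e .
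\end{equation}
\end{lemma}
\begin{proof}
The padded constructors are $\alpha_o\,(\ell, a)\,r \defeq \con_o\,(\iota\,\ell, a)\,r$.
The padded eliminator at $P$ and $m$ is the native eliminator at $P$ with cases
\[ \lambda (e, a)\,r\,\ih.\ \ext\,\big(\lambda e.\,P\,(\con_o\,(e, a)\,r)\big)\,\big(\lambda \ell.\,m_o\,(\ell, a)\,r\,\ih\big)\,e . \]
This is well typed because the types of $r$ and $\ih$ do not depend on the label.
It is strict by Lemma~\ref{lem:slots}(1).

The twisted eliminator restricts its cases along $\iota$ and calls the padded eliminator.
Its $\beta$ law is Lemma~\ref{lem:slots}(2) with $n \defeq \lambda e.\,m_o\,(e, a)\,r\,\ih$.
Equation~\eqref{eq:fold} follows by unfolding; for a twisted fold, $\gamma$ is the restriction of the given algebra along $\iota$.
\end{proof}

\subsection{Connecting Repair and Extensionality}

Fix $o$, $k$, and $a : A_o$, and write $I \defeq B_{o,k}\,a$.
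Fix $f, g : I \to Y$ with $f \sim g$.
We choose the labels
\[ L \defeq (I \times Y) + \mathbf 1, \qquad \ell_0 \defeq \mathsf{inr}\,{\ast}, \qquad u\,i \defeq \mathsf{inl}\,(i, f\,i), \qquad v\,i \defeq \mathsf{inl}\,(i, g\,i), \]
and obtain $H : u \sim v$.
Each label records its own position because we do not assume that $A_o$ is a set.

\begin{lemma}[Reading Off the Labels]\label{lem:read}
If $(a, u) = (a, v)$ in $(a' : A_o) \times (B_{o,k}\,a' \to L)$, then $f = g$.
\end{lemma}
\begin{proof}
By path induction, a path $(a, u) = (a', v')$ yields a map $\theta : B_{o,k}\,a' \to I$ with $v' = u \circ \theta$.
So $v = u \circ \theta$ for some $\theta : I \to I$.
Applying $h \mapsto \lambda i.\,[\mathsf{id}, \lambda\_.\,(i, f\,i)]\,(h\,i)$ to both sides gives
\[ \lambda i.\,(i, g\,i) = \lambda i.\,(\theta\,i, f\,(\theta\,i)). \]
The first components give $\mathsf{id} = \theta$, and the second give $g = f \circ \theta$.
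\end{proof}

Given $w : \mu\,\sig^E$, let $\bar w$ be the tuple of constant functions at $w$, and let $\bar w[\rho]$ be this tuple with its $k$th entry replaced by $\rho$.
Define
\begin{align*}
\leaf_w\,e &\defeq \con_o\,(e, a)\,\bar w, & e_1\,i &\defeq (u\,i,\ (v\,i, H\,i),\ c_{u\,i}),\\
\node_w\,\rho &\defeq \con_o\,(\iota\,\ell_0, a)\,\bar w[\rho], & e_2\,i &\defeq (u\,i,\ c_{u\,i},\ (v\,i, H\,i)),
\end{align*}
and put $t_j(w) \defeq \node_w\,(\leaf_w \circ e_j)$ for $j = 1, 2$.

\begin{lemma}[Collision]\label{lem:collision}
For every $w$:
\begin{enumerate}
\item $F\,(t_1(w)) \equiv F\,(t_2(w))$ for every fold $F$ of the padded or the twisted algebra;
\item if $t_1(w) = t_2(w)$, then $f = g$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a variable $i : I$, equation~\eqref{eq:fold} and Lemma~\ref{lem:slots}(3) give $F\,(\leaf_w\,(e_1\,i)) \equiv F\,(\leaf_w\,(e_2\,i))$.
Hence $F \circ \leaf_w \circ e_1 \equiv F \circ \leaf_w \circ e_2$.
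By~\eqref{eq:fold}, $F\,(\node_w\,\rho)$ depends on $\rho$ only through $F \circ \rho$, which proves (1).

For (2), apply the native map $\child$ of~\eqref{eq:child} and discard the root label.
Then postcompose the second component with the map $\mu\,\sig^E \to L$ that reads the label of a tree and returns the point in its first slot.
This sends $t_1(w)$ to $(a, v)$ and $t_2(w)$ to $(a, u)$ definitionally, so Lemma~\ref{lem:read} applies.
\end{proof}

\begin{theorem}[Repair Is Branching Extensionality]\label{thm:reversal}
Let $\sig$ be a signature such that $\mu\,\sig$ is inhabited, and choose any one of the six guarantees.
Over $\TT$, that guarantee holds for $\sig^L$ for every type $L$ if and only if $\FE(B_{o,k}\,a)$ holds for all $o$, $k$, and $a$.
\end{theorem}
\begin{proof}
Labelling does not change the branching types, so one direction is Proposition~\ref{prop:upper}.
For the other, by Lemma~\ref{lem:nondep} it suffices to derive $f = g$ in the situation above.
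Labelling every node of an element of $\mu\,\sig$ with $\iota\,\ell_0$ gives $w : C$, where $C \defeq \mu\,\sig^E$.
In the first four cases we derive the hypothesis of Lemma~\ref{lem:collision}(2).

\emph{Equivalence or Injectivity.}
Take the configuration for $\sig^L$ from the padded algebra to the native algebra on $\mu\,\sig^L$.
Its repair map is a padded fold, so it identifies $t_1(w)$ and $t_2(w)$.
It is injective under either guarantee, so $t_1(w) = t_2(w)$.

\emph{Uniqueness.}
Use the padded algebra on both sides.
The identity and the padded fold $F \defeq \fold\,\alpha$ both respect constructors.
Hence $t_1(w) = F\,(t_1(w)) \equiv F\,(t_2(w)) = t_2(w)$.

\emph{Instantiation.}
Take the configuration for $\sig^E$ from the native algebra on $C$ to the twisted algebra on $C$.
Its repair map $\varphi$ is the native fold of $\con$, so $\varphi\,(t_j(w)) \equiv t_j(\varphi\,w)$.
Let $F$ be the twisted fold of $\con$.
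At $\gamma \defeq \con$, the guarantee says $\varphi \sim F \circ \varphi$.
Therefore
\[ t_1(\varphi\,w) = F\,(t_1(\varphi\,w)) \equiv F\,(t_2(\varphi\,w)) = t_2(\varphi\,w). \]

\emph{The condition $\mathsf{elim\_ok}$.}
Use the same configuration, with the constant motive $C$ and the cases of $F$.
The source is strict, so $\mathsf{ok}$ is $\refl$ and $\varphi^* m \equiv m$.
The guarantee again says $\varphi \sim F \circ \varphi$, and we conclude as before.

\emph{Transport.}
Here we use $C' \defeq \mu\,\sig^L$, which has an element $w'$.
Put $D \defeq (x : C') \times \Sg\,x$, with the equivalence $p \defeq \mathsf{fst} : D \to C'$.
Write $\leaf\,\ell \defeq \con_o\,(\ell, a)\,\bar w'$, and define $\rho_1, \rho_2 : I \to D$ by
\[ \rho_1\,i \defeq \big(\leaf\,(u\,i), (\leaf\,(u\,i), \refl)\big), \qquad
   \rho_2\,i \defeq \big(\leaf\,(u\,i), (\leaf\,(v\,i), \mathsf{ap}\,\leaf\,(H\,i))\big). \]
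Let $z \defeq p'\,w'$.
Since $p \circ \rho_1 \equiv p \circ \rho_2$, the terms $\alpha^D_o\,(\ell_0, a)\,\bar z[\rho_j]$ for $j = 1, 2$ are definitionally equal.
The guarantee supplies an eliminator on $D$, and so a map $\child$.
Applying it and discarding the root label gives $(a, \rho_1) = (a, \rho_2)$.
Postcomposing with the map that reads the label of $\mathsf{fst}\,(\mathsf{snd}\,d)$ gives $(a, u) = (a, v)$, and Lemma~\ref{lem:read} applies.
\end{proof}

For example, the repair maps of labelled Brouwer ordinals are all injective exactly when $\FE(\mathtt{Nat})$ holds.
The first three reversals use only strict algebras, so insisting on definitional computation rules does not avoid them.

We can now measure the main inductive theorem of Plante et al.~\cite[Theorem 3.11]{plante}.
It rests on the fact that the constructors $\alpha$ of an inductive algebra for a W-type signature form a \emph{homotopy-initial} algebra.
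This means that, for every algebra $\gamma$, the type of maps $h$ together with a path $h \circ \alpha = \gamma \circ \mathsf{P\text{-}map}\,h$ is contractible.
Here the constructors are uncurried and $\mathsf{P\text{-}map}\,h\,(a, r) \defeq (a, h \circ r)$.

\begin{corollary}[Homotopy-initiality Is Function Extensionality]\label{cor:hinit}
Over $\TT$, the following are equivalent:
\begin{enumerate}
\item function extensionality;
\item any one of the six guarantees, for all W-type signatures;
\item every inductive algebra for a W-type signature is homotopy-initial.
\end{enumerate}
\end{corollary}
\begin{proof}
Proposition~\ref{prop:upper} gives (1)$\Rightarrow$(2), and (1)$\Rightarrow$(3) is the theorem of Awodey et al.~\cite{ags}.
For the converses, fix $I$ and take shapes \texttt{Bool} with branching types $I$ and $\mathbf 0$.
This W-type is inhabited and its labelled versions are W-type signatures, so Theorem~\ref{thm:reversal} derives $\FE(I)$ from (2).

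Now assume (3), and consider the padded algebra $\alpha$ for this signature.
It is strict, so both $\mathsf{id}$ and $F \defeq \fold\,\alpha$ are homomorphisms with witness $\refl$.
Contractibility gives $\mathsf{id} = F$.
Lemmas~\ref{lem:collision} and~\ref{lem:nondep} then give $\FE(I)$.
\end{proof}

\section{Datatypes with No Repair Target}
\label{sec:model}

Theorem~\ref{thm:reversal} is about all configurations and their canonical maps.
A proof engineer needs much less: one new type and one equivalence, of any kind.
We now show that even this is unavailable.
The proof compares cardinalities in a family of set-theoretic models.
Our metatheory is ZFC with inaccessible cardinals $\kappa_0 < \kappa_1 < \cdots$, and $\#X$ is the cardinality of a set $X$.

\subsection{Warming Up to Layered Sets}

The models combine the potential and actual elements of Streicher's modified realizability model~\cite{streicher} with the propagating exceptions of P\'edrot and Tabareau~\cite{pedrot}.
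We use three layers instead of two, and we let the outer layer vary with the declaration.

\begin{definition}[Layered Set]
A \emph{layered set} $X$ consists of sets $X^\tot \subseteq X^\tame \subseteq |X|$, a \emph{default} $d_X \in X^\tame$, and a flag in $\{0, 1\}$.
Elements of $X^\tot$ are \emph{total}, elements of $X^\tame$ are \emph{tame}, and the other elements of $|X|$ are \emph{wild}.
We write $\mathcal L_n$ for the set of layered sets with $|X| \in V_{\kappa_n}$.
\end{definition}

The flag serves only to give universes wild elements.
All the type formers below return flag $0$.

A context is a set $\Gamma$ with subsets $\Gamma^\tot \subseteq \Gamma^\tame$, and a substitution is a function preserving both subsets.
The empty context is one total point.
A type over $\Gamma$ is a function from $\Gamma$ to some $\mathcal L_n$.
A term of type $A$ is a family $t_\gamma \in |A_\gamma|$ that is tame at tame $\gamma$ and total at total $\gamma$.
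An extended context consists of pairs, and a pair is tame or total when both components are.
Substitution acts by precomposition.
This is a category with families~\cite{hofmann}.

For every declaration $\mu$ at level $n$, fix a nonempty \emph{junk set} $J_\mu \in V_{\kappa_n}$.
We interpret the type formers at each point of the context as follows.

\begin{itemize}
\item \emph{Unit and sums.}
The unit type has one element, which is total.
A dependent sum consists of all dependent pairs, and a pair is tame or total when both components are.
Its default is $(d_A, d_{B(d_A)})$.

\item \emph{Products.}
A dependent product consists of all dependent functions on $|A|$.
A function is tame when it preserves tameness.
It is total when it is tame and preserves totality.
The default is $x \mapsto d_{B(x)}$.

\item \emph{Identity types.}
The type $x = y$ has three elements $\mathsf r$, $\bot$, and $\top$.
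The element $\mathsf r$ interprets $\refl$; it is total if $x$ and $y$ are the same element, and wild otherwise.
The default $\bot$ is tame but not total, and $\top$ is wild.
Path induction returns its given case when the path is $\mathsf r$ and the endpoints coincide.
Otherwise it returns the default of the motive.

\item \emph{Universes.}
The underlying set of $\Type_n$ is $\mathcal L_n$.
Elements with flag $0$ are total, and the rest are wild.
The default is the layered set $\Omega$ on $\{\bot, \top\}$, with flag $0$, in which $\bot$ is tame but not total and $\top$ is wild.

\item \emph{Datatypes.}
The set $|\mu|$ is freely generated by a default $\bot$, the elements of $J_\mu$, and tuples $(o, a, r)$ with $a \in |A_o|$ and $r_k : |B_{o,k}\,a| \to |\mu|$.
The tame elements form the least set that contains $\bot$ and contains $(o, a, r)$ whenever $a$ and all the functions $r_k$ are tame.
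The total elements form the least set that contains $(o, a, r)$ whenever $a$ and all the $r_k$ are total.
The eliminator is defined by well-founded recursion.
It uses the given cases on tuples, and returns the default of the motive on $\bot$ and on $J_\mu$.
\end{itemize}

\begin{proposition}[Soundness]\label{prop:sound}
For every choice of junk sets, these clauses extend to a model of $\TTp$.
Closed terms denote total elements.
The denotation of an expression depends on $J_\mu$ only if the expression depends, directly or through other declarations, on $\mu$.
\end{proposition}
\begin{proof}
Every operation is defined pointwise, so it commutes with substitution.
Inaccessibility ensures that $\mathcal L_n$ is closed under the type formers and that $\Type_n$ lies in $\mathcal L_{n+1}$.
The type formers return flag $0$, so they yield terms of the universe.
The $\beta$ and $\eta$ rules are equations between underlying elements, and they hold by construction.

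It remains to check that term formers preserve the layers.
This is immediate for pairs, projections, application, $\refl$, and constructors.
An abstraction at a tame point sends tame arguments to tame values.
A total point is also tame, so there the abstraction preserves both layers.
At a tame point, path induction returns either its case or a default, and both are tame.
At a total point the path is $\mathsf r$ and the endpoints coincide, so it returns its case.

For a datatype eliminator with tame cases, induction on the generation of $\mu^\tame$ shows that tame elements are sent to tame values: $\bot$ is sent to a default, and at $(o, a, r)$ the function of inductive hypotheses is tame.
If the cases are total, induction on $\mu^\tot$ shows in the same way that total elements are sent to total values.
Here the function of inductive hypotheses is tame by the first induction and preserves totality by the second.

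Uniqueness of identity proofs is interpreted by returning $\mathsf r$ when the two paths are the same element, and $\bot$ otherwise.
This is total because $\mathsf r$ is the only total path.
For excluded middle, fix once and for all a total element $x_X$ of each $X \in \mathcal L_n$ that has one.
Return $\mathsf{inl}\,x_X$ for such $X$.
For any other $X$, return $\mathsf{inr}$ of the default of $X \to \mathbf 0$, which is total because $X^\tot$ is empty.

The last claim holds because $J_\mu$ occurs only in the clause for $\mu$.
In particular, it affects neither the universes nor the axioms.
\end{proof}

We use the same letter for a closed type and its denotation.
A total path has identical endpoints, and identical endpoints have a total path.
Consequently, if $\TTp$ proves that a closed type $C$ injects into a closed type $D$, then $\#C^\tot \le \#D^\tot$ in every model.
If it proves $C \simeq D$, the two cardinalities are equal.

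\subsection{Connecting Wild Elements and Branching}

We next identify the types that have wild elements.
A term is \emph{neutral} if it is a variable, or an application, projection, or elimination whose principal argument is neutral.

\begin{definition}[Normal and Trivial Types]\label{def:normal}
The \emph{normal} types $N$ and the \emph{trivial} types $U$ are given by
\begin{align*}
N &::= \mathbf 1 \mid (x : A) \to N \mid (x : N) \times N \mid \text{a datatype} \mid (s = t) \mid \Type_n \mid \text{a neutral term},\\
U &::= \mathbf 1 \mid (x : A) \to U \mid (x : U) \times U,
\end{align*}
where $A$, $s$, $t$, and the parameters of datatypes are arbitrary.
\end{definition}

Normality asks only that the outer structure of a type has been computed.
We assume it where we need it, and so we do not rely on a normalization theorem.
By the $\eta$ rules, a trivial type is a definitional singleton: it has an element to which all its terms are definitionally equal.

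\begin{lemma}[Nontrivial Types Have Wild Elements]\label{lem:wild}
In every model, every closed normal type that is not trivial has a wild element.
\end{lemma}
\begin{proof}
For a context $\Gamma$, let $\gamma_0$ be the point that assigns to each variable, in order, the default of its type.
At $\gamma_0$, every neutral term denotes the default of its type.
This follows by induction on its typing derivation.
It holds for variables by definition.
Application and projections send defaults to defaults, and eliminators send $\bot$ to the default of the motive.
Conversion and cumulativity do not change defaults.

We now show, by induction on $N$, that a nontrivial normal type $N$ in context $\Gamma$ has a wild element at $\gamma_0$.
Datatypes have their junk, identity types have $\top$, and universes have the layered sets with flag $1$.
A neutral type denotes $\Omega$, which has $\top$.

If $(x : A) \to N$ is nontrivial, then so is $N$, which therefore has a wild element $z$ at $(\gamma_0, d_A)$.
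Any function sending the tame element $d_A$ to $z$ is wild, and we may use defaults for its other values.
If $(x : N_1) \times N_2$ is nontrivial, then either $N_1$ has a wild element at $\gamma_0$ or $N_2$ has one at $(\gamma_0, d_{N_1})$.
Pairing that element with a default gives a wild pair.
\end{proof}

The middle layer is needed for types such as $\mathbf 0 \to \mathtt{Bool}$.
If functions only had to preserve totality, every element of this type would be total.

\begin{corollary}[Provably Extensional Domains]\label{cor:domains}
If $I$ is trivial, then $\TT$ proves $\FE(I)$.
If $I$ is closed, normal, and not trivial, then $\TTp$ does not prove $\FE(I)$.
\end{corollary}
\begin{proof}
If $I$ is trivial with element $i_0$, then every $f$ on $I$ satisfies $f \equiv \lambda\_.\,f\,i_0$.
A path $f\,i_0 = g\,i_0$ therefore gives $f = g$.

Otherwise, take the constant function $\mathsf{true}$ on $|I|$, and change its value at one wild element to $\mathsf{false}$.
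The two functions are total and distinct.
Returning $\mathsf r$ where they agree and $\bot$ elsewhere is a total proof that they are pointwise equal.
\end{proof}

\begin{definition}[Higher-order Signature]\label{def:higher}
A closed signature is \emph{higher-order} if $\mu\,\sig$ has a closed element and, for some $o$, $k$, and closed $a : A_o$, the type $B_{o,k}\,a$ is definitionally equal to a normal type that is not trivial.
\end{definition}

The signature of \texttt{Ord} is higher-order.
So is the signature of finite binary trees with a leaf and a constructor $\mathtt{node} : (\mathtt{Bool} \to \mathtt{Tree}) \to \mathtt{Tree}$.

\begin{lemma}[Counting]\label{lem:count}
Let $\sig$ be higher-order, and suppose $\TTp$ proves that a closed type $D$ carries an inductive algebra for $\sig$.
Then $\#D^\tot = \#|D|$ in every model.
\end{lemma}
\begin{proof}
Folding the closed element of $\mu\,\sig$ into $D$ gives a closed element $x_0$ of $D$.
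Take $o$, $k$, and $a$ from Definition~\ref{def:higher}, and a wild element $i^*$ of $B_{o,k}\,a$ from Lemma~\ref{lem:wild}.
For each $x \in |D|$, let $r^x$ be the tuple of constant functions at $x_0$, modified so that $r^x_k(i^*) = x$.

The tuple $r^x$ is total whether or not $x$ is, because it sends every tame position to $x_0$.
Hence $\alpha_o\,a\,r^x$ is total.
The path in~\eqref{eq:child} is total at these arguments, so $\child$ sends $\alpha_o\,a\,r^x$ to $(a, r^x_k)$.
Evaluating at $i^*$ recovers $x$.
Thus $x \mapsto \alpha_o\,a\,r^x$ is an injection from $|D|$ into $D^\tot$.
\end{proof}

\subsection{Repair Targets}
\label{sec:targets}

A type \emph{does not depend on} a declaration if it remains well formed when that declaration, and every declaration that depends on it, is deleted.
This is the condition that repair is meant to achieve for the new type.

\begin{theorem}[Higher-order Datatypes Have No Repair Target]\label{thm:notarget}
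Let $C : \Type_n$ be a datatype declared at level $n$ with a higher-order signature.
Let $D$ be a closed type that does not depend on the declaration of $C$.
\begin{enumerate}
\item If $D : \Type_n$, then $\TTp$ does not prove that $C$ injects into $D$.
\item Whatever the level of $D$, $\TTp$ does not prove $C \simeq D$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix all the junk sets except $J_C$.
By Proposition~\ref{prop:sound}, the cardinal $\lambda \defeq \#D^\tot$ does not depend on $J_C$.
In case (1) we have $\lambda < \kappa_n$.
If $\TTp$ proves $C \simeq D$, then $\lambda < \kappa_n$ also holds, since $\lambda = \#C^\tot$ in the model where $J_C$ is a singleton.

In either case we may take $J_C \defeq 2^\lambda$, which lies in $V_{\kappa_n}$.
Since $|C|$ contains $J_C$, Lemma~\ref{lem:count} gives $\#C^\tot \ge 2^\lambda > \#D^\tot$.
So there is no provable injection, and in particular no provable equivalence.
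\end{proof}

Neither \texttt{Ord} nor \texttt{Ord'} provably injects into the other.
The type \texttt{Tree} above does not provably inject into \texttt{Nat}, into its own W-type encoding, or into any other closed type of its level defined without it.

Together with Proposition~\ref{prop:upper}, this settles the signatures that have no unusable constructors and no dependent branching.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $C$ be declared without parameters, with signature $\sig$.
Suppose that $C$ and every shape type have closed elements, and that each branching family is constant at a closed normal type.
The following are equivalent:
\begin{enumerate}
\item every branching type is trivial;
\item $\TT$ proves all six guarantees for $\sig$;
\item $\TTp$ proves that $C$ is equivalent to some closed type that does not depend on it.
\end{enumerate}
\end{theorem}
\begin{proof}
Corollary~\ref{cor:domains} and Proposition~\ref{prop:upper} give (1)$\Rightarrow$(2).
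For (2)$\Rightarrow$(3), declare $\sig$ a second time.
If (1) fails then $\sig$ is higher-order, and Theorem~\ref{thm:notarget} refutes (3).
\end{proof}

Theorem~\ref{thm:notarget} exploits the fact that distinct declarations may be interpreted differently.
The next examples do not.
They use one parametrized declaration of W-types and work for every choice of junk sets.
They show that neither direction of the correspondence between configurations and equivalences~\cite[Proposition 2.4]{plante} survives without its axiom.

\begin{proposition}[Configurations and Equivalences Come Apart]\label{prop:apart}
Let $W \defeq \mathsf W\,A\,B$ have a higher-order signature.
Let $S \defeq \Sg\,(\lambda\_.\,\mathsf{true})$, a singleton in the type $W \to \mathtt{Bool}$.
\begin{enumerate}
\item In $\TT$, the types $D_1 \defeq \mathsf W\,(S \times A)\,(B \circ \mathsf{snd})$ and $W$ form a configuration of strict algebras for $(A, B)$.
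But $\TTp$ does not prove that $D_1$ injects into $W$.
\item In $\TT$, the type $D_2 \defeq W \times S$ is equivalent to $W$.
But $\TTp$ does not prove that $D_2$ carries any inductive algebra for $(A, B)$.
\end{enumerate}
\end{proposition}
\begin{proof}
In every model, $\#|S| \ge 2^{\#|W|} > \#W^\tot$.

For (1), the constructor of $D_1$ puts the center of $S$ in the extra field.
The eliminator uses path induction on that field, and it is strict as in Lemma~\ref{lem:padded}.
Fix a closed shape $a$.
The set $|D_1|$ contains, for each $s \in |S|$, a node with shape $(s, a)$ whose children are all $\bot$.
By Lemma~\ref{lem:count}, $\#D_1^\tot \ge \#|S| > \#W^\tot$.

For (2), the projection $D_2 \to W$ is an equivalence because $S$ is contractible.
So $\#D_2^\tot = \#W^\tot < \#|S| \le \#|D_2|$.
By Lemma~\ref{lem:count}, $D_2$ does not provably carry an inductive algebra.
\end{proof}

\subsection{Discussion: Repair without Extensionality}

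Our unprovability results pass to every fragment of $\TTp$, including those with fewer $\eta$ rules.
They do not apply to Lean or Cubical Agda, where function extensionality is a theorem.
The theory $\TT$ covers a core of Agda and Rocq.
We have not extended the model to their other features, such as general indexed families, an impredicative sort, or native coinductive types.

Within this scope, the results tell a tool when to ask for an axiom.
If all recursive arguments are ordinary, the guarantees can be proved without one.
For a higher-order datatype, no search procedure can find a configuration that both removes the old type and provably induces an equivalence.

\section{Dualizing the Lower Bound: Coinductive Types}
\label{sec:coind}

Plante et al.\ base coinductive repair on a set of M-type rules, which they study in Cubical Agda~\cite[Definition 4.14]{plante}.
Read in $\TT$, these rules have no axiom-free case analogous to ordinary recursive arguments.

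Write $P\,X \defeq (a : A) \times (B\,a \to X)$, and let $\mathsf{out} : X \to P\,X$.
The rules provide a map $\mathsf{corec}\,\delta : Z \to X$ for each $\delta : Z \to P\,Z$.
Their uniqueness rule says that $h = \mathsf{corec}\,\delta$ whenever $\mathsf{out} \circ h \sim \mathsf{P\text{-}map}\,h \circ \delta$.

\begin{proposition}[M-types Are Extensional Codomains]\label{prop:mtypes}
In any extension of $\TT$, if $(X, \mathsf{out})$ satisfies the M-type rules, then $u \sim v$ implies $u = v$ for every type $I$ and all $u, v : I \to X$.
\end{proposition}
\begin{proof}
Put $Z \defeq (x : X) \times \Sg\,x$, with $j\,x \defeq (x, c_x)$ and $\delta\,(x, y, q) \defeq \mathsf{P\text{-}map}\,j\,(\mathsf{out}\,x)$.
Let $h_1$ and $h_2$ send $(x, y, q)$ to $x$ and $y$ respectively.
Since $h_1 \circ j \equiv \mathsf{id} \equiv h_2 \circ j$, both $\mathsf{P\text{-}map}\,h_1 \circ \delta$ and $\mathsf{P\text{-}map}\,h_2 \circ \delta$ send $(x, y, q)$ to $\mathsf{out}\,x$.
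So $h_1$ satisfies the premise of the uniqueness rule by $\refl$, and $h_2$ satisfies it by $\mathsf{ap}\,\mathsf{out}\,q^{-1}$.
Hence $h_1 = h_2$.
Given $H : u \sim v$, precompose with $\lambda i.\,(u\,i, v\,i, H\,i)$.
\end{proof}

\begin{corollary}[Coinductive Repair Needs Extensionality]\leavevmode
\begin{enumerate}
\item $\TTp$ does not prove the M-type rules for any closed type with two provably distinct closed elements.
\item Extend $\TT$ with types $\mathtt{Stream}\,Y$ in which the head of the constant stream at $y$ is definitionally $y$.
If all these types satisfy the M-type rules, then function extensionality holds.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), the two elements denote distinct total elements of $X$.
Take the constant function from \texttt{Bool} at the first, and change its value at a wild element to the second.
As in Corollary~\ref{cor:domains}, these functions refute the conclusion of Proposition~\ref{prop:mtypes} in the model.

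For (2), let $f \sim g : I \to Y$.
Composing each with the constant stream map gives pointwise equal functions into $\mathtt{Stream}\,Y$, which are therefore equal.
Taking heads gives $f = g$, and Lemma~\ref{lem:nondep} applies.
\end{proof}

\section{Related Work}

\textbf{Proof Repair and Transfer.}
Ringer et al.~\cite{ringer} introduced configurations and listed the equivalence of their carriers among the correctness criteria.
Plante et al.~\cite{plante} derived those criteria from function extensionality.
Proposition~\ref{prop:upper} is a local version of their result, and our other results bound it from below.
Univalent parametricity~\cite{marriage} and Trocq~\cite{trocq} also use extensionality to transfer results across function types, and Trocq is designed to avoid axioms where it can.
Repair across setoids~\cite{viola} changes the notion of equality, and so falls outside our lower bounds.

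\textbf{Inductive Types without Extensionality.}
It has long been known that the usual encodings of datatypes by W-types rely on extensionality~\cite{dybjer}.
Hugunin~\cite{hugunin} avoids it by restricting the encodings to canonical elements.
His construction provides induction principles, whereas we ask whether two types with the same induction principle are equivalent.
Emmenegger~\cite{emmenegger} recovers initiality by passing to setoids.
Awodey et al.~\cite{ags} prove that inductive algebras are homotopy-initial in a theory with function extensionality.
We know of no earlier converse to their theorem, and of no earlier result that excludes every equivalence with every independently defined type.

\textbf{Models and Equivalents of Function Extensionality.}
Function extensionality is refuted by the models of Streicher~\cite{streicher}, von Glehn~\cite{vonglehn}, Boulier et al.~\cite{boulier}, and P\'edrot and Tabareau~\cite{pedrot}.
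Its unprovability at particular domains, such as $\mathbf 0$, follows from a well-known canonicity argument~\cite{gross}.
Our model takes its inner layer from Streicher and its defaults from P\'edrot and Tabareau.
Its flag resembles the Boolean tags of Boulier et al.
We add the outer layer, which yields Lemma~\ref{lem:wild} for all nontrivial normal types, and the use of adjustable junk to compare cardinalities.
Cavallo and H\"ofer~\cite[Theorem 2.14]{cavallo} collect principles about equivalences that are equivalent to function extensionality.
Those principles assert or quantify over equalities involving functions, and Theorem~\ref{thm:reversal} adds pointwise principles about trees.
The use of singleton types to derive extensionality goes back to Voevodsky~\cite[Section 4.9]{hott}.

\section{Conclusion}

The axiom in the algebraic account of proof repair is optimal.
For inhabited datatypes with arbitrary labels, each guarantee of repair is equivalent to extensionality at the branching types (Theorem~\ref{thm:reversal}).
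Without it, a higher-order datatype is not provably equivalent to any closed type defined independently of it, even classically (Theorem~\ref{thm:notarget}).

Two questions remain open.
First, consider the bare statement that the carriers of every configuration are related by \emph{some} equivalence.
Proposition~\ref{prop:apart} shows that $\TTp$ does not prove it, but we do not know whether it implies function extensionality.
Second, Theorem~\ref{thm:dichotomy} does not classify dependent branching families that are trivial at every closed shape without being trivial at a variable one.

\end{document}
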